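# Why Does the Learning Guarantee of Black-Box Stochastic Compositional Optimization Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Chen, Chen and Gu (NeurIPS 2024, Theorem 4) bounds the excess risk of two black-box algorithms for stochastic compositional optimization (SCO), using a stability analysis and a convergence analysis. We give a short proof that needs neither. On the whole Euclidean space, where these projection-free algorithms run, the hypotheses force *every* parameter to have excess risk $\mathcal O(n^{-1}+m^{-1})$, where $n$ and $m$ are the sample sizes. The proof consists of a variance calculation and one step of gradient ascent. It implies the stated guarantee, together with its inner and full black-box versions, and shows that the hypotheses are very restrictive. The original statement does not specify the parameter set. We show that it is false if this set may be an arbitrary subset containing the iterates.

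## 1 Introduction

Stochastic compositional optimization concerns the problem

$$\min_{w\in\mathcal W}\ F(w)=f(g(w)),\qquad f(v)=\mathbb E_{\bar z}[f_{\bar z}(v)],\quad g(w)=\mathbb E_z[g_z(w)],$$

where $g_z:\mathbb R^q\to\mathbb R^d$, $f_{\bar z}:\mathbb R^d\to\mathbb R$ and $\mathcal W\subseteq\mathbb R^q$. Two standard algorithms are SCGD [2] and SCSC [3]. Their generalization was studied in [4] through algorithmic stability, a tool used earlier for SGD [5] and zeroth-order SGD [6]. Chen, Chen and Gu [1] considered black-box SCGD and SCSC under a Polyak–Łojasiewicz (PL) condition in expectation. Their argument compares runs on neighboring datasets, applies almost co-coercivity and a generalization theorem from [4], and separately estimates the optimization error. We know of no other proof of their theorem.

The closest precedent for our argument is [7]. It observes that bounded gradients and the PL inequality bound the objective from above, which contradicts strong convexity. We reuse the first half of that observation. Related restrictions appear in [8], where PL is shown to imply quadratic growth, and in [9], where gradient ascent shows that smooth functions satisfying certain other global Łojasiewicz inequalities are constant. Those results concern an exact inequality for one function. Here the inequality holds only on average over datasets, so $F$ need not be constant. For non-compositional learning under PL, [10] obtains bounds of order $1/n$ plus an optimization error, without assuming bounded gradients.

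The contributions are as follows.

- *A guarantee for every parameter.* Under a subset of the hypotheses of [1], we prove $\sup F-\min F=\mathcal O(n^{-1}+m^{-1})$ on $\mathbb R^q$. Theorem 4 and Corollaries 1 and 2 of [1] follow immediately.
- *The scope of the theorem.* Two examples show that $\mathbb R^q$ cannot be replaced by an arbitrary set containing the iterates, and that the implied constant must depend on the PL parameter.
- *An application to vertical federated learning (VFL).* The same proof gives an $\mathcal O(n^{-1})$ excess risk bound for a client.

## 2 Preliminaries

The dataset $S$ consists of independent samples $z_1,\dots,z_n$ distributed as $z$ and $\bar z_1,\dots,\bar z_m$ distributed as $\bar z$. Write

$$g_S=\frac1n\sum_{i=1}^n g_{z_i},\qquad f_S=\frac1m\sum_{j=1}^m f_{\bar z_j},\qquad F_S=f_S\circ g_S.$$

As in [1], $w^*$ and $w(S)$ denote minimizers of $F$ and $F_S$ over $\mathcal W$. The matrix $\nabla g_z\in\mathbb R^{q\times d}$ is the transposed Jacobian. Vectors carry the Euclidean norm and matrices the operator norm.

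The outer black-box algorithms use the estimator

$$\tilde\nabla f_{\bar z}(v)=\frac1b\sum_{l=1}^b\frac{u_l}{\mu}\big(f_{\bar z}(v+\mu u_l)-f_{\bar z}(v)\big),\tag{1}$$

where $\mu>0$ and the $u_l$ are independent and uniform in the unit ball. Everything below also holds for the unit sphere.

**Algorithm 1** (Outer black-box SCGD / SCSC). Given $w_0=w_1$, $v_1$, $\beta$ and step sizes $\eta_t$, repeat the following for $t=1,\dots,T-1$, and return $w_T$.

1. Draw $i_t\in\{1,\dots,n\}$, $j_t\in\{1,\dots,m\}$ and new directions $u_l$.
2. Set $v_{t+1}=(1-\beta)v_t+\beta g_{z_{i_t}}(w_t)$. For SCSC, add $(1-\beta)\big(g_{z_{i_t}}(w_t)-g_{z_{i_t}}(w_{t-1})\big)$.
3. Set $w_{t+1}=w_t-\eta_t\nabla g_{z_{i_t}}(w_t)\tilde\nabla f_{\bar z_{j_t}}(v_{t+1})$.

The inner black-box version estimates $\nabla g_z$ instead, and the full black-box version estimates both gradients. We take $T\ge2$, so that at least one update is made.

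The assumptions are those of [1], with the same numbering. They are required for all $w\in\mathcal W$, all $v\in\mathbb R^d$ and all samples.

**Assumption 1.** $\|\nabla g_z(w)\|\le L_g$ and $\|\nabla f_{\bar z}(v)\|\le L_f$.

**Assumption 2.** $\mathbb E_z\|g_z(w)-g(w)\|^2\le V_g$.

**Assumption 3.** The maps $\nabla g_z$, $\nabla f_{\bar z}$ and $\nabla(f_{\bar z}\circ g_z)$ are Lipschitz with constants $\alpha_g$, $\alpha_f$ and $\alpha$.

**Assumption 4.** For every direction $u$, shifting the argument by $\mu u$ changes $g_z$, $f_{\bar z}$, $\nabla g_z$, $\nabla f_{\bar z}$ by at most $M_g$, $M_f$, $M_g'$, $M_f'$ in norm, respectively.

**Assumption 5.** For a constant $\gamma>0$,
$$\mathbb E\|\nabla F_S(w)\|^2\ge2\gamma\,\mathbb E[F_S(w)-F_S(w(S))].$$

**Remark 1.** Algorithm 1 has no projection, and [1] applies the assumptions at every iterate without confining the iterates to a smaller set. We therefore take $\mathcal W=\mathbb R^q$. Proposition 1 treats the alternative reading. We use Assumption 5 only at deterministic $w$, so our results also hold if it is meant for each dataset separately or for all data-dependent $w$. We do not use Assumption 4 or the constant $\alpha$.

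## 3 Main Results

Table 1 compares the two analyses. The proofs are in Appendices A–C.

**Table 1.** Excess risk of outer black-box SCGD and SCSC on $\mathbb R^q$.

| Analysis | Order of the bound | Assumptions | Step sizes |
|---|---|---|---|
| [1], Theorem 4 | $(n^{-1}+m^{-1})T^{1/2}\log T+n^{-1/2}+\mu^2+d_2/b$ | 1–5 | $1/(p\gamma t)$, $p$ large |
| Theorem 2 below | $n^{-1}+m^{-1}$ | 1, 2, 3, 5 | arbitrary |

### 3.1 Learning Guarantees for General SCO

Set

$$\delta=\frac{\alpha_fV_g}{2n},\qquad \sigma=L_g\left(\frac{L_f+\alpha_f\sqrt{V_g}}{\sqrt n}+\frac{L_f}{\sqrt m}\right).$$

**Theorem 1.** *Let Assumptions 1, 2, 3, 5 hold on $\mathcal W=\mathbb R^q$. Then every $w\in\mathbb R^q$ satisfies*

$$F(w)-F(w^*)\le2\delta+\frac{\sigma^2}{2\gamma}\le C\left(\frac1n+\frac1m\right),$$

*where $C=\alpha_fV_g+L_g^2\big(L_f+\alpha_f\sqrt{V_g}\big)^2/\gamma$.*

**Remark 2.** Up to sampling error, Assumption 5 says that a point with small gradient is nearly a minimizer of $F$. Together with bounded gradients, it also makes $F$ bounded above. Near its supremum a smooth function has small gradient, so the supremum is close to the minimum. Sampling errors are needed only at deterministic points, which is why no stability argument appears.

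### 3.2 Learning Guarantees for Black-box SCO

Let $\beta'=\beta$ for SCGD and $\beta'=1$ for SCSC. Theorem 4 of [1] takes

$$\eta_t=\frac1{p\gamma t},\qquad p\ge\max\left\{\sqrt{\frac{2\alpha}{\gamma}},\ \frac{2(\alpha_gM_f+\beta'L_g^2M_f')}{\mu\gamma}\right\},\tag{2}$$

and asserts under Assumptions 1–5 that Algorithm 1 satisfies

$$\mathbb E[F(w_T)-F(w^*)]\le\mathcal O\Big((n^{-1}+m^{-1})T^{1/2}\log T+n^{-1/2}+\mu^2+b^{-1}d_2\Big).\tag{3}$$

Here $d_2=d-2s+s^2$ with $s=(p+\frac12)\beta'$. Corollary 1 of [1] asserts the same bound for the inner black-box version. Corollary 2 treats the full black-box version, with $\mu^4+b^{-2}d_2^2$ in place of $\mu^2$ and with $s=((p+\frac12)\beta')^{1/2}$. Each corollary has its own lower bound on $p$.

**Theorem 2.** *Let Assumptions 1, 2, 3, 5 hold on $\mathcal W=\mathbb R^q$. For the outer, inner and full black-box versions of SCGD and SCSC, with any parameters, every run satisfies*

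$$F(w_T)-F(w^*)\le C(n^{-1}+m^{-1}).$$

*In particular, (3) and the bounds of Corollaries 1 and 2 of [1] hold with implied constant $2C$.*

**Remark 3.** The initial point satisfies the same bound. The guarantee therefore reflects the strength of the hypotheses and does not show that a smaller $\mu$ or a larger $b$ improves learning. If a fixed problem satisfies these hypotheses with one $\gamma$ as $n,m\to\infty$, Theorem 1 even shows that $F$ is constant. The separate stability and optimization estimates of [1] are neither used nor reproved here.

One might try to avoid this degeneracy by assuming PL only on a set containing the iterates. The statement then fails.

**Proposition 1.** *Let $q=d=1$, $\mathcal W=[-1,1]$, $g_z(w)=1-\cos w$ and $f_{\bar z}(v)=\arctan v$. Assumptions 1–5 hold for all $n,m$ with $\gamma=1/4$, and every $p\ge64$ is admissible in (2). For such $p$ and $w_1=1$, every run of either version of Algorithm 1 stays in $\mathcal W$ and satisfies*

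$$F(w_T)-F(w^*)\ge\tfrac18(eT)^{-1/4}.$$

*For $n=m=T$, $\mu=T^{-1/2}$ and $b\ge Td_2$, this contradicts (3) as $T\to\infty$.*

**Remark 4.** The argument in [1] uses PL only at the iterates, so Proposition 1 also shows that it has a gap. One invalid step is Lemma 6 there. For $\beta\in(0,1)$, that lemma bounds $\mathbb E\|b^{-1}\sum_l\langle v,u_l\rangle u_l-\beta v\|$ by a quantity tending to zero as $b\to\infty$. But $\mathbb E[u_lu_l^\top]=\kappa I$ for a constant $\kappa$, so Jensen's inequality gives the lower bound $|\kappa-\beta|\,\|v\|$ for every $b$.

The notation $\mathcal O$ in (3) suppresses problem constants. The next example shows that $\gamma$ has to be among them.

**Proposition 2.** *Let $q=d=1$, $\mathcal W=\mathbb R$, $g_z(w)=w$ and $f_{\bar z}(v)=\cos v+\bar z\sin v$, with $\bar z$ uniform on $\{-1,1\}$. Assumptions 1–5 hold with $\gamma=1/(6m)$, and $\sup F-\min F=1/(3\gamma m)$. Moreover, (3) cannot hold with a constant depending only on the constants of Assumptions 1–4.*

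## 4 Applications

Corollary 5 of [1] bounds the excess risk of one client in the algorithm VFL-CZOFO. There is a single sample $S=\{z_1,\dots,z_n\}$, and the risks are written as functions of that client's parameter alone. We take them to be

$$F(w)=\mathbb E_z[f(g_z(w))],\qquad F_S(w)=\frac1n\sum_{i=1}^nf(g_{z_i}(w)),$$

with the other model components held fixed.

**Corollary 1.** *For these risks, let Assumptions 1, 3, 5 hold on $\mathbb R^q$. Then every $w$ satisfies*

$$F(w)-F(w^*)\le\frac{L_g^2L_f^2}{2\gamma n}.$$

For these risks, this implies the bound $\mathcal O(n^{-1}T^{1/2}\log T+\mu^2+b^{-1}d_2)$ of [1]. The proof is in Appendix D.

## 5 Conclusions

On the whole space, the black-box guarantee of [1] follows from an elementary bound on the range of the population risk. On an arbitrary set containing the iterates, it is false. A guarantee that measures the effect of gradient estimation will need less restrictive hypotheses and, by Proposition 1, an additional term for the initial error. We do not develop such a guarantee here.

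## A Lemmas

We use two elementary facts. First, if $\nabla h$ is $K$-Lipschitz, integration along a segment gives

$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac K2\|y-x\|^2.\tag{4}$$

Second, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The mean $\bar X$ of $k$ independent copies of a random vector $X$ satisfies

$$\|\bar X-\mathbb EX\|_{L^2}=k^{-1/2}\|X-\mathbb EX\|_{L^2}\le k^{-1/2}\|X\|_{L^2}.\tag{5}$$

Assumption 1 permits differentiation under the expectation. Hence $f,f_S$ and $g,g_S$ inherit the gradient bounds and smoothness constants of $f_{\bar z}$ and $g_z$.

The following estimates are standard for sample averages inside a smooth function; see [11] for similar ones.

**Lemma 1.** *Under Assumptions 1–3, every deterministic $w\in\mathcal W$ satisfies*

$$|\mathbb EF_S(w)-F(w)|\le\delta,\qquad\|\nabla F_S(w)-\nabla F(w)\|_{L^2}\le\sigma.$$

**Proof.** We suppress the argument $w$. We have $\mathbb Eg_S=g$, and (5) gives $\mathbb E\|g_S-g\|^2\le V_g/n$. The two samples are independent, so $\mathbb EF_S=\mathbb Ef(g_S)$. Apply (4) to $f$ with $x=g$ and $y=g_S$, and take expectations. The linear term vanishes, which proves the first bound.

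For the second bound, the chain rule gives

$$\nabla F_S-\nabla F=\nabla g_S\big[\nabla f_S(g_S)-\nabla f_S(g)\big]+\nabla g_S\big[\nabla f_S(g)-\nabla f(g)\big]+\big[\nabla g_S-\nabla g\big]\nabla f(g).$$

By smoothness, the first term has $L^2$ norm at most $L_g\alpha_f\sqrt{V_g/n}$. By (5) with $X=\nabla f_{\bar z}(g)$, the second has $L^2$ norm at most $L_gL_f/\sqrt m$. By (5) with $X=\nabla g_z\nabla f(g)$, the third has $L^2$ norm at most $L_gL_f/\sqrt n$. These three bounds sum to $\sigma$. □

## B Proofs for General SCO

**Proof of Theorem 1:** Fix $w\in\mathbb R^q$. Lemma 1, the inequality $F_S(w(S))\le F_S(w^*)$ and Assumption 5 give

$$2\gamma\big(F(w)-F(w^*)-2\delta\big)\le2\gamma\,\mathbb E[F_S(w)-F_S(w^*)]\le\mathbb E\|\nabla F_S(w)\|^2\le\big(\|\nabla F(w)\|+\sigma\big)^2.\tag{6}$$

Since $\|\nabla F\|\le L_gL_f$, it follows that $M=\sup F$ is finite.

Next we show that near-maximizers are nearly stationary, an elementary relative of Ekeland's principle [12]. The map $\nabla F=\nabla g\,\nabla f(g)$ is Lipschitz with constant $K=\alpha_gL_f+L_g^2\alpha_f$. By (4),

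$$M\ge F\Big(w+\frac{\nabla F(w)}K\Big)\ge F(w)+\frac{\|\nabla F(w)\|^2}{2K}.\tag{7}$$

Choose deterministic points $x_k$ with $F(x_k)\to M$. By (7), $\nabla F(x_k)\to0$. Taking $w=x_k$ in (6) and letting $k\to\infty$ yields

$$M-F(w^*)\le2\delta+\frac{\sigma^2}{2\gamma}.$$

The second inequality of the theorem follows from $\sigma^2\le2L_g^2(L_f+\alpha_f\sqrt{V_g})^2(n^{-1}+m^{-1})$. □

## C Proofs for Black-box SCO

**Proof of Theorem 2:** Theorem 1 holds at every point, hence at $w_T$. For $T\ge2$ we have $T^{1/2}\log T\ge1/2$. The remaining terms in the three bounds are nonnegative, because $d_2=(d-1)+(s-1)^2\ge0$. □

This completes the proof of the main theorem. The rest of this appendix verifies the two examples.

**Proof of Proposition 1:** Assumptions 1–4 hold with $L_g=L_f=\alpha_g=\alpha_f=V_g=1$, $\alpha=2$ and $M_g=M_f=M_g'=M_f'=\mu$. For $\gamma=1/4$ and $\beta\le1$, the lower bound on $p$ in (2) is then at most $16$.

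We have $F_S=F$ and $F(w^*)=F(0)=0$. For $w\in[-1,1]$, put $x=1-\cos w$, so that $w^2/4\le x\le1/2$. Then

$$F'(w)^2=\frac{x(2-x)}{(1+x^2)^2}\ge\frac{24}{25}x\ge\frac12\arctan x=2\gamma F(w).$$

Thus Assumption 5 holds, even for each dataset separately. Also $F(w)\ge x/2\ge w^2/8$.

By the mean value theorem, each summand in (1) equals $u_l^2f'(\xi_l)$ for some $\xi_l$, and so lies in $[0,1]$. Whatever the value of $v_{t+1}$, the update therefore has the form

$$w_{t+1}=w_t-\eta_t\theta_t\sin w_t,\qquad\theta_t\in[0,1],\quad\eta_t\le\frac1{16t}.$$

By induction, $0<(1-\frac1{16t})w_t\le w_{t+1}\le w_t\le1$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$,

$$w_T\ge\exp\Big(-\frac18\sum_{t=1}^{T-1}\frac1t\Big)\ge(eT)^{-1/8}.$$

Hence $F(w_T)\ge(eT)^{-1/4}/8$. For the stated $n,m,\mu,b$, the right side of (3) is $\mathcal O(T^{-1/2}\log T)$, a contradiction for large $T$. □

**Proof of Proposition 2:** Assumptions 1–3 hold with $L_g=\alpha_g=V_g=1$ and $L_f=\alpha_f=\alpha=\sqrt2$. Assumption 4 holds with all four constants equal to $\sqrt2\max\{1,\mu\}$.

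Here $F(w)=\cos w$ and $F_S(w)=\cos w+\xi\sin w$, where $\xi=\frac1m\sum_j\bar z_j$. Since $\mathbb E\xi=0$, $\mathbb E\xi^2=1/m$ and $|\xi|\le1$,

$$\mathbb E[F_S'(w)^2]=\sin^2w+\frac{\cos^2w}m\ge\frac1m,\qquad F_S(w)-\min F_S\le2\sqrt2<3.$$

So Assumption 5 holds with $\gamma=1/(6m)$, and $\sup F-\min F=2=1/(3\gamma m)$.

Take $w_1=0$, $T=2$, and $p$ large enough that (2) holds and $\eta_1\le1$. The estimator (1) is at most $\sqrt2$ in absolute value. Thus $|w_2|\le\sqrt2<\pi/2$ and $F(w_2)-F(w^*)\ge1$. However, the expression inside $\mathcal O$ in (3) tends to zero when $n,m\to\infty$, $\mu\to0$ and $d_2/b\to0$. □

## D Proofs of Applications

**Proof of Corollary 1:** Now $\mathbb EF_S(w)=F(w)$, and $\nabla F_S(w)$ is a mean of $n$ independent, identically distributed vectors of norm at most $L_gL_f$. By (5), the conclusions of Lemma 1 hold with $\delta=0$ and $\sigma=L_gL_f/\sqrt n$. The map $\nabla F$ is again bounded by $L_gL_f$ and $K$-Lipschitz. Therefore (6) and (7) hold, and the same limit gives $\sup F-F(w^*)\le L_g^2L_f^2/(2\gamma n)$. □
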